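# A short proof of optimality for sequential choice from normal populations

Claude

*Autonomous unpublished manuscript*

ABSTRACT **We derive the Katehakis–Robbins optimality theorem, together with the lower bound on which it depends, from one normal integral and the concavity of the logarithm.**

**Introduction.** Let $Y_{ik}$, $1\le i\le N$, $k\ge1$, be the $k$th observation from the $i$th of $N\ge2$ populations. The $Y_{ik}$ are independent and normal, the means $\underline\mu=(\mu_1,\dots,\mu_N)$ are unknown, and the variances $\sigma_i^2>0$ are known. Write $\bar Y_{ik}$ for the average of $Y_{i1},\dots,Y_{ik}$, and put
$$\mu^*=\max_i\mu_i,\qquad \Delta_i=\mu^*-\mu_i,\qquad \mathbf I(\mu_i,\lambda)=(\lambda-\mu_i)^2/2\sigma_i^2 .$$

At each time $t$ a policy $\pi$ selects a population $\pi_t$ on the basis of the past, possibly at random, and receives the next observation $X_t$ from it. Let $n_i(t)$ count the selections of $i$ up to time $t$. Given the past and $\pi_t=i$, the law of $X_t$ is $N(\mu_i,\sigma_i^2)$, so the regret is
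$$R^\pi_{\underline\mu}(t)=t\mu^*-\mathbf E^\pi_{\underline\mu}\sum_{j=1}^tX_j=\sum_{i=1}^N\Delta_i\,\mathbf E^\pi_{\underline\mu}n_i(t).\qquad[1]$$
A policy belongs to the class $\mathcal C$ if its regret is $o(t^\alpha)$ for every $\alpha>0$ and every $\underline\mu$. The policy $\pi^0$ begins with one observation from each population. At time $t+1>N$ it selects a population that maximizes
$$u_i(t)=\bar Y_{in_i(t)}+\sigma_i\sqrt{2\log t/n_i(t)},\qquad[2]$$
with ties broken in any way. Katehakis and Robbins (1) showed that $\pi^0$ is asymptotically best in $\mathcal C$. Their result is *Theorem 1* below, and our proof uses no result from the references.

The proof in ref. 1 splits $n_i(t)$ into three sums of indicators, estimates each, and quotes the lower bound of Lai and Robbins (2). The shortest later arguments we know for such upper bounds use two sums, each with its own estimate. They are those of Lattimore and Szepesvári (ref. 3, Chapter 8), for a slightly larger index, and Honda (4), for Bernoulli populations. Here $n_i(t)$ is not split and nothing is summed over time. A single random variable controls all the sample means in both directions, and the indices are compared once. The shortest proof we know of the lower bound is that of Garivier, Ménard, and Stoltz (5); see also Ramdas (6). It uses the chain rule for information numbers, the data-processing inequality, and an estimate for the Bernoulli information number. We compute the information directly and replace the other two steps by one line.

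Several ingredients are borrowed. A random time after which the index of a best population stays above $\mu^*-\varepsilon$ appears in ref. 3, Chapter 10. Bounding such a delay by a sum of exponentials of deviations is the method of ref. 4 and of Honda and Takemura (7). Inspecting the last selection of a population is a standard device, and bounding the time below by the sample size occurs in Audibert, Munos, and Szepesvári (8). In the lower bound, the change of one mean comes from ref. 2, and the use of a count in place of an event comes from ref. 5. The Jensen step is the elementary half of the variational formula of Donsker and Varadhan (9). What we have not seen elsewhere is the reduction of the theorem to inequalities **5** and **6**. For sharper estimates when the index depends on a known horizon, see Ren and Zhang (10) and Han, Khamaru, and Zhang (11).

**The Optimality Theorem.** The two lemmata bound the expected number of observations from an inferior population, first from above and then from below. In both we fix $\underline\mu$ and an $i$ with $\Delta_i>0$, and $\mathbf E$ denotes expectation under $\underline\mu$ and the policy in question.

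LEMMA 1. *Under $\pi^0$, $\ \overline{\lim}_{t\to\infty}\mathbf E\,n_i(t)/\log t\le1/\mathbf I(\mu_i,\mu^*)$.*

*Proof:* Take $0<\varepsilon<\Delta_i/2$. For each population $a$ and each $k\ge1$, the variable $Z_{ak}=\sqrt k\,(\bar Y_{ak}-\mu_a)/\sigma_a$ has the standard normal density $\phi$. Put $c_{ak}=\varepsilon\sqrt k/\sigma_a$ and $W=\sup_{a,k}(|Z_{ak}|-c_{ak})^+$, so that
$$|\bar Y_{ak}-\mu_a|\le\varepsilon+\sigma_aW/\sqrt k\quad\text{for all }a,k.\qquad[3]$$
Bounding the supremum by a sum, and using $e^{w^2/2}\phi(c+w)=\phi(c)e^{-cw}$, we find
$$\mathbf E\,e^{W^2/2}\le1+2\sum_{a,k}\int_0^\infty e^{w^2/2}\phi(c_{ak}+w)\,dw=1+2\sum_{a,k}\frac{\phi(c_{ak})}{c_{ak}}<\infty.\qquad[4]$$
The series converges because $\phi(c_{ak})$ decreases geometrically in $k$.

We claim that, on every sample path and for every $t\ge N$,
$$n_i(t)\le1+e^{W^2/2}+\frac{\sigma_i^2\,\big(W+\sqrt{2\log t}\,\big)^2}{(\Delta_i-2\varepsilon)^2}.\qquad[5]$$
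Let $k=n_i(t)-1$. We may assume that $k>e^{W^2/2}$, since otherwise the claim is trivial. The last selection of $i$ up to time $t$ was then made by comparing indices, at a time $j+1\le t$ with $n_i(j)=k$. Since $j\ge k>e^{W^2/2}$, we have $\sqrt{2\log j}>W$. For a population $a$ with $\mu_a=\mu^*$, Eq. **2** and inequality **3** therefore give
$$\mu^*-\varepsilon\le u_a(j)\le u_i(j)\le\mu_i+\varepsilon+\sigma_i\big(W+\sqrt{2\log t}\,\big)/\sqrt k .$$
Solving for $k$ proves the claim.

The variable $W$ does not depend on $t$, and $e^{W^2/2}$, $W^2$, and $W$ are integrable by inequality **4**. Taking expectations in inequality **5** thus gives $\overline{\lim}\,\mathbf E\,n_i(t)/\log t\le2\sigma_i^2/(\Delta_i-2\varepsilon)^2$. Now let $\varepsilon\downarrow0$. □

LEMMA 2. *Under any $\pi\in\mathcal C$, $\ \underline{\lim}_{t\to\infty}\mathbf E\,n_i(t)/\log t\ge1/\mathbf I(\mu_i,\mu^*)$.*

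*Proof:* Form $\underline\mu'$ from $\underline\mu$ by raising $\mu_i$ to a value $\lambda>\mu^*$. Write $\mathbf E'$ for expectation under $\underline\mu'$ and $I$ for $\mathbf I(\mu_i,\lambda)$. Let $L$ be the likelihood ratio of $\underline\mu'$ to $\underline\mu$ for $(\pi_1,X_1,\dots,\pi_t,X_t)$. The factors due to the policy and to the other populations cancel, leaving
$$\log L=\sum_{j=1}^t\mathbf 1\{\pi_j=i\}\big((\lambda-\mu_i)(X_j-\mu_i)/\sigma_i^2-I\big).$$
Conditioning on $\pi_j$, as in Eq. **1**, shows that $\mathbf E\log L=-I\,\mathbf E\,n_i(t)$.

Let $m=t-n_i(t)$. Since $0\le m\le t$, concavity gives $\log(1+m)\ge(m/t)\log(1+t)\ge(m/t)\log t$. Hence, by Jensen's inequality,
$$\begin{aligned}\log\mathbf E'(1+m)=\log\mathbf E\big[L(1+m)\big]&\ge\mathbf E\log L+\mathbf E\log(1+m)\\&\ge\log t-\Big(I+\frac{\log t}{t}\Big)\mathbf E\,n_i(t).\qquad[6]\end{aligned}$$
Under $\underline\mu'$ every population other than $i$ falls short of the best by at least $\lambda-\mu^*$. By Eq. **1**, $\mathbf E'm\le R^\pi_{\underline\mu'}(t)/(\lambda-\mu^*)=o(t^\alpha)$ for every $\alpha>0$. The left side of inequality **6** is therefore $o(\log t)$, and so $\underline{\lim}\,\mathbf E\,n_i(t)/\log t\ge1/I$. Now let $\lambda\downarrow\mu^*$. □

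It remains to sum over the populations. Put $M(\underline\mu)=\sum_{i:\Delta_i>0}\Delta_i/\mathbf I(\mu_i,\mu^*)$.

THEOREM 1 (Katehakis and Robbins).

(i) *The policy $\pi^0$ belongs to $\mathcal C$.*

(ii) *At every $\underline\mu$, $\ R^{\pi^0}_{\underline\mu}(t)=M(\underline\mu)\log t+o(\log t)$ as $t\to\infty$.*

(iii) *At every $\underline\mu$ and for every $\pi\in\mathcal C$, $\ \overline{\lim}_{t\to\infty}R^{\pi^0}_{\underline\mu}(t)/R^\pi_{\underline\mu}(t)\le1$, where $0/0$ is read as $1$.*

*Proof:* By Eq. **1** and the two lemmata, for every $\underline\mu$,
$$\overline{\lim_{t\to\infty}}\ \frac{R^{\pi^0}_{\underline\mu}(t)}{\log t}\le M(\underline\mu),\qquad\text{and}\qquad \varliminf_{t\to\infty}\frac{R^{\pi}_{\underline\mu}(t)}{\log t}\ge M(\underline\mu)\quad\text{for all }\pi\in\mathcal C.$$
The first inequality implies *i*. The second then applies to $\pi^0$, which gives *ii*. If $M(\underline\mu)>0$, the quotient of the two gives *iii*. If $M(\underline\mu)=0$, all the means are equal, every regret vanishes, and *iii* holds by the convention. □

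*Remark:* Inequality **5** gives more than the theorem requires. First, the terms of the series in inequality **4** decrease in $k$, and $\int_0^\infty\phi(c\sqrt x)/(c\sqrt x)\,dx=1/c^2$. Hence $\mathbf E\,e^{W^2/2}\le B$, where $B=1+2\sum_a\sigma_a^2/\varepsilon^2$. Jensen's inequality gives $(\mathbf EW)^2\le\mathbf EW^2\le2\log B$. Under $\pi^0$ we therefore have, for all $t\ge N$ and $0<\varepsilon<\Delta_i/2$,
$$\mathbf E\,n_i(t)\le1+B+\frac{2\sigma_i^2\big(\sqrt{\log t}+\sqrt{\log B}\,\big)^2}{(\Delta_i-2\varepsilon)^2}.\qquad[7]$$
The choice $\varepsilon=(\log t)^{-1/3}$ for large $t$ yields $R^{\pi^0}_{\underline\mu}(t)\le M(\underline\mu)\log t+O((\log t)^{2/3})$.

Second, *Lemma 1* needs neither independence nor normality. Suppose only that $\mathbf P\{|Z_{ak}|>x\}\le2e^{-x^2/2}$ for all $a$, $k$, and $x>0$. A union bound gives
$$\mathbf E\,e^{W^2/2}=1+\int_0^\infty we^{w^2/2}\,\mathbf P\{W>w\}\,dw\le1+2\sum_{a,k}e^{-c_{ak}^2/2}/c_{ak}^2<\infty,$$
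and inequality **5** again shows that $\overline{\lim}\,\mathbf E\,n_i(t)/\log t\le2\sigma_i^2/\Delta_i^2$. We claim no matching lower bound in this generality.

1. Katehakis, M. N. & Robbins, H. (1995) *Proc. Natl. Acad. Sci. USA* **92,** 8584–8585.
2. Lai, T. L. & Robbins, H. (1985) *Adv. Appl. Math.* **6,** 4–22.
3. Lattimore, T. & Szepesvári, C. (2020) *Bandit Algorithms* (Cambridge Univ. Press, Cambridge, U.K.).
4. Honda, J. (2019) *A Note on KL-UCB+ Policy for the Stochastic Bandit*, arXiv:1903.07839.
5. Garivier, A., Ménard, P. & Stoltz, G. (2019) *Math. Oper. Res.* **44,** 377–399.
6. Ramdas, A. (2026) *Asymptotically Optimal Regret in Stochastic Bandits via Log-Optimal Asymptotic E-Values*, arXiv:2612.15875.
7. Honda, J. & Takemura, A. (2015) *J. Mach. Learn. Res.* **16,** 3721–3756.
8. Audibert, J.-Y., Munos, R. & Szepesvári, C. (2009) *Theor. Comput. Sci.* **410,** 1876–1902.
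9. Donsker, M. D. & Varadhan, S. R. S. (1975) *Commun. Pure Appl. Math.* **28,** 1–47.
10. Ren, H. & Zhang, C.-H. (2024) *On Lai's Upper Confidence Bound in Multi-Armed Bandits*, arXiv:2410.02279.
11. Han, Q., Khamaru, K. & Zhang, C.-H. (2024) *UCB Algorithms for Multi-Armed Bandits: Precise Regret and Adaptive Inference*, arXiv:2412.06126.
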